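\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\MMM}{\mathcal{M}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Match}{\textsc{Match}}
\newcommand{\Shortlist}{\textsc{Shortlist}}
\newcommand{\Audit}{$(\alpha,\beta)$-\textsc{Audit}}
\newcommand{\Split}{$\alpha$-\textsc{Split}}

\title{Tight Bounds for Collaborative Causal Discovery\\ with Atomic Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
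In collaborative causal discovery, each of $M$ entities has an unknown maximal ancestral graph (MAG) with $n$ nodes and degree at most $\Delta$. The entities form $k$ unknown clusters. Graphs from different clusters differ at $\alpha n$ or more nodes, and graphs from one cluster differ at $\beta n$ or fewer. For $\beta=0$ and large clusters, Addanki and Kasiviswanathan learn all the graphs with $O(\min\{\frac{\Delta}{\alpha}\log M,\ \frac1\alpha\log M+k^2\})$ atomic interventions per entity. We reduce this to $O(r\log(1+k/r))$, where $r=\Theta(\min\{n,\Delta/\alpha\})$. The new bound is $O(k)$ and does not depend on $M$. We extend it to small clusters and, for $\alpha\le1/16$, prove a lower bound that matches it in all parameters at once. For $\beta>0$ we improve their bound by a factor of at least $1/\alpha$ under a weaker assumption on cluster sizes, and we determine the optimal cost of recovering the clusters for every fixed ratio $\beta/\alpha\ne1/2$. With few balanced clusters, this cost is independent of $\Delta$ when $\beta<\alpha/2$ and linear in $\Delta$ when $\beta>\alpha/2$.
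\end{abstract}

\section{Introduction}

This paper studies the number of interventions needed in the \emph{collaborative causal discovery} problem of \citet{AK}. Observational data identify a causal graph only up to Markov equivalence. When latents are present, removing the ambiguity can take a single-variable (\emph{atomic}) intervention on a constant fraction of the $n$ observed variables. The collaborative model spreads this cost over $M$ entities. Each has its own causal graph, the graphs fall into unknown clusters, and one minimizes the largest number of interventions carried out on any entity.

The known upper and lower bounds are far apart, as two situations illustrate.
\begin{itemize}
\item[\textbf{(a)}] A large population of patients has two subtypes, each with its own graph. The known cost per patient grows as patients are added and as the subtypes become more similar. We show that a constant cost suffices.
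\item[\textbf{(b)}] The graphs within a subtype vary slightly. The known cost is then proportional to the maximum degree of the graphs, so it saves nothing on dense graphs. We show when this factor can be avoided.
\end{itemize}

\subsection{Our Contributions}

Section~\ref{sec:model} gives the definitions. There are $k$ clusters, each with at least $m$ entities, and the graphs have degree at most $\Delta$. Graphs are at distance at least $\alpha n$ across clusters and at most $\beta n$ within a cluster. The allowed failure probability is $\delta$. We write
\[
K=M/m\ \ge k,\qquad r=\frac{n}{\lceil \alpha n/(\Delta+1)\rceil}=\Theta\big(\min\{n,\Delta/\alpha\}\big).
\]

Our main result concerns exact recovery under $\alpha$-clustering, the case $\beta=0$. For $m\ge\ln(1/\delta)$ we learn all the graphs with $O(Q)$ interventions per entity, where
\begin{equation}\label{eq:Q}
Q=\min\Big\{n,\ \ r\ln\Big(1+\frac kr\Big)+\frac rm\ln\frac k\delta+\frac nm\Big\}
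\end{equation}
(Theorem~\ref{thm:a-upper}). The algorithm is not told $k$. We also prove that $\Omega(Q)$ interventions are necessary whenever $\alpha\le 1/16$, $n\ge16$, $k\ge2$ and $M\ge 2km$ (Theorem~\ref{thm:a-lower}). For the cluster sizes assumed in \citep[Theorem 4.2]{AK}, the first of the three terms dominates, and it is at most $k$. The only earlier lower bound is $\Omega(1/\alpha)$, proved there on instances with two entities. Our upper bound shows that it does not persist when the clusters are large and few.

For $\beta>0$, Theorem 3.5 of \citet{AK} recovers the clusters, and the majority (\emph{dominant}) graph of each, with $O(\Delta\ln(M/\delta)/(\alpha-\beta)^2)$ interventions per entity. Its proof needs clusters of size $\Omega(n\ln(nM/\delta)/(2\gamma-1)^2)$, where $\gamma>1/2$ is the share of the dominant graph. We obtain the same output from clusters of size $n$, with any strict majority, using
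\[
O\Big(\frac{\Delta\min\{K,1/\alpha\}}{(1-\beta/\alpha)^2}\ln\frac M\delta\Big)
\quad\text{or, if $\beta<\alpha/2$,}\quad
O\Big(\frac{K}{(1-2\beta/\alpha)^2}\ln\frac M\delta\Big)
\]
interventions per entity (Theorem~\ref{thm:ab-upper}). For every fixed ratio $\beta/\alpha\neq 1/2$, the better of these bounds is optimal (Theorem~\ref{thm:ab-lower}). Table~\ref{tab} summarizes the results for large clusters.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Regime & \citet{AK} & This paper\\
\midrule
$\beta=0$ & $O\big(\min\{\frac\Delta\alpha\ln\frac M\delta,\ \frac1\alpha\ln\frac M\delta+k^2\}\big)$ & $\Theta\big(\min\{n,\ r\ln(1+\frac kr)\}\big)$\\[3pt]
fixed $\beta/\alpha\in(0,\frac12)$ & $O\big(\frac{\Delta}{\alpha^2}\ln\frac M\delta\big)$ & $\Theta\big(\min\{K,\frac\Delta\alpha\}\ln\frac M\delta\big)$\\[3pt]
fixed $\beta/\alpha\in(\frac12,1)$ & $O\big(\frac{\Delta}{\alpha^2}\ln\frac M\delta\big)$ & $\Theta\big(\min\{\Delta K,\frac\Delta\alpha\}\ln\frac M\delta\big)$\\
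\bottomrule
\end{tabular}
\caption{Interventions per entity needed to recover large clusters and their (dominant) graphs. The lower bounds hold in the ranges stated in Theorems~\ref{thm:ab-lower} and~\ref{thm:a-lower}.}
\label{tab}
\end{table}

\subsection{Related Work}

Intervention design for a single graph is studied, among others, by \citet{SKDV}, \citet{KSB} and \citet{AKMM}. \citet{Var} intervene on a mixture of DAGs whose components cannot be addressed separately. To our knowledge, the bounds of \citet{AK} are the best previously stated for the collaborative model. We use their test for the children of a node, their common random sample of nodes, and their idea of having a whole group intervene on a node where two members disagree. \citet{GTV} use a related search for a discriminating feature to separate two groups from noisy queries, with the total number of queries as the cost.

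The closest results outside causality concern interactive recommendation. \citet{AALPT} reconstruct any length-$n$ preference vector shared by $\mu$ of $M$ players with $O(\frac{M+n}{\mu}\log M)$ probes per player, and \citet{AAAP} treat vectors that are only approximately shared. Through Lemma~\ref{lem:sig}, the first approach gives $O((K+n/m)\log M)$ interventions under $\alpha$-clustering. The bound \eqref{eq:Q} improves on this as well: in place of $K\log M$ it has a term that is at most $k$. Other borrowed tools are credited where they are used.

\section{Model and Problem Statement}\label{sec:model}

We work in the model of \citet{AK}. Throughout, $0<\delta\le1/3$ and $0\le\beta<\alpha\le 1$.

\smallskip\noindent\textbf{Maximal Ancestral Graphs.} Entity $i\in[M]$ has a causal DAG $\DDD_i$ on a common set $V$ of $n$ observed nodes together with latent nodes of its own. Its MAG $\MMM_i$ is the following mixed graph on $V$ \citep{RS}. Two nodes are adjacent if no set of other observed nodes d-separates them in $\DDD_i$. Their edge is $u\to v$ if $u$ is an ancestor of $v$ in $\DDD_i$, and $u\leftrightarrow v$ if neither is an ancestor of the other.

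\smallskip\noindent\textbf{Notation.} Let $\Gamma_i(u)$ and $\mathrm{ch}_i(u)$ be the neighbors and the children of $u$ in $\MMM_i$. The integer $\Delta\ge1$ is an upper bound on every $|\Gamma_i(u)|$. For a MAG $Y$, let $N_Y(u)$ be the set of edges at $u$, with their orientations, and write $N_i$ for $N_{\MMM_i}$. Put
\[
\diff(Y,Z)=\{u\in V: N_Y(u)\neq N_Z(u)\},\qquad d(Y,Z)=|\diff(Y,Z)|.
\]
The function $d$ is a metric.

\smallskip\noindent\textbf{Conditional Independence (CI) Tests.} An algorithm sees an entity only through exact CI tests among observed nodes, with arbitrary conditioning sets. Under the Markov and faithfulness assumptions, these are answered by d-separation. Tests in $\DDD_i$ are free, so the sets $\Gamma_i(u)$ are known. One intervention on $w$ gives access to all tests in $\DDD_i$ with the edges into $w$ deleted. An intervention never has to be repeated, so no entity uses more than $n$.

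\begin{definition}
The MAGs satisfy \emph{$(\alpha,\beta)$-clustering} if $[M]$ has a partition into clusters $C_1,\dots,C_k$ with $d(\MMM_i,\MMM_j)\le\beta n$ inside each cluster and $d(\MMM_i,\MMM_j)\ge\alpha n$ across clusters. The case $\beta=0$ is called \emph{$\alpha$-clustering}. A MAG held by more than half of a cluster is its \emph{dominant MAG}.
\end{definition}

\noindent\textbf{The Problem.} The algorithm is given $\alpha,\beta,\Delta,\delta$ and an integer lower bound $m$ on the cluster sizes. It may be adaptive and randomized. It \emph{solves a task with $q$ interventions per entity} if, on every admissible instance, with probability at least $1-\delta$ its output is correct and no entity has used more than $q$ interventions. The tasks are to recover the clusters and their dominant MAGs. The dominant MAG is within distance $\beta n$ of every MAG in its cluster, and equals all of them when $\beta=0$.

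\smallskip
We encode a MAG by its \emph{signature}, the vector $x_i$ with coordinates $x_i(u)=(\Gamma_i(u),\mathrm{ch}_i(u))$ for $u\in V$. Let $h=\lceil\alpha n/(\Delta+1)\rceil$, so that $r=n/h\ge1$.

\begin{lemma}\label{lem:sig}
One intervention on $u$ reveals $x_i(u)$. The coordinates of $x_i$ in $\{u\}\cup\Gamma_i(u)$ determine $N_i(u)$, so $x_i$ determines $\MMM_i$. If $d(\MMM_i,\MMM_j)\ge\alpha n$, then $x_i$ and $x_j$ differ in at least $h=n/r$ coordinates.
\end{lemma}

The proof is in Appendix~\ref{app:helper}. We say that an entity \emph{reads} $u$ when it obtains $x_i(u)$.

\section{Causal Discovery under $(\alpha,\beta)$-Clustering}\label{sec:ab}

In this section every cluster has a dominant MAG, and we put $\epsilon=1-\beta/\alpha$ and $\eta=1-2\beta/\alpha$. We give two algorithms. One finds the clusters first, and the other finds the dominant MAGs first. The lemmas are proved in Appendices~\ref{app:helper} and~\ref{app:ab}.

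\smallskip\noindent\textbf{Helper Routines.} Let $\LLL$ be a nonempty set of vectors indexed by a common subset of $V$. In $\Match(i,\LLL)$, entity $i$ repeatedly takes two remaining vectors, reads a node where they differ, and discards one that disagrees with the answer. It returns the last vector left. This costs fewer than $|\LLL|$ interventions. If the restriction of $x_i$ belongs to $\LLL$, it is the vector returned.

The routine \Shortlist\ finds the popular signatures. Both routines are, in essence, from \citet{AALPT} and \citet{AAAP}. We include a proof of the version that we need.

\begin{lemma}\label{lem:list}
Let $P\subseteq[M]$ and let $1\le\mu\le|P|$ be an integer. With probability at least $1-\delta$, $\Shortlist(P,\mu)$ uses $O\big(\frac{|P|+n}{\mu}\ln\frac M\delta\big)$ interventions per member of $P$ and returns at most $4|P|/\mu$ vectors, including every signature held by at least $\mu$ members of $P$.
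\end{lemma}

\subsection{Recovering the Clusters First}

The clustering algorithm of \citet{AK} compares the sets $N_i(u)$ on a common random sample of nodes. A variance-sensitive tail bound shows that the sample can be smaller by a factor $\alpha$. Running \Shortlist\ in each cluster then finds the dominant MAG, however narrow its majority is.

\begin{lemma}\label{lem:sample}
The clusters and their dominant MAGs can be recovered with $O\big(\big(\frac{\Delta}{\alpha\epsilon^2}+\frac nm\big)\ln\frac M\delta\big)$ interventions per entity.
\end{lemma}

\subsection{Learning the Dominant MAGs First}

An entity that has to choose between two known MAGs $Y$ and $Z$ need only look at $\diff(Y,Z)$. At a node $u$ of this set it can cast two kinds of vote.
\begin{itemize}
\item A \emph{full vote} is $+1$ if $N_i(u)=N_Y(u)$, is $-1$ if $N_i(u)=N_Z(u)$, and is $0$ otherwise. It costs at most $\Delta+1$ interventions.
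\item For a \emph{quick vote}, fix a statement of the form ``$v$ is adjacent to $u$'', ``$u\to v$'' or ``$v\to u$'' on which $Y$ and $Z$ disagree. One exists because these statements determine the edges at $u$. The vote is $+1$ if $\MMM_i$ agrees with $Y$ on the statement, and $-1$ otherwise. It costs at most one intervention.
\end{itemize}
Both kinds satisfy
\begin{equation}\label{eq:vote}
N_i(u)=N_Y(u)\ \Rightarrow\ \text{the vote is }+1,\qquad N_i(u)=N_Z(u)\ \Rightarrow\ \text{the vote is }-1.
\end{equation}

\noindent\textbf{Overview of Algorithm \Audit.} Running \Shortlist\ on all entities gives $O(K)$ candidates, among them all the dominant MAGs. The difficulty is to discard the others. A spurious candidate may attract minorities from several clusters and so look more popular than any dominant MAG. We therefore let an entity support a candidate only after testing it against every other candidate. We prove that all supporters of a candidate then come from one cluster, where the dominant MAG outnumbers them. Finally, each entity finds its cluster by a knockout tournament, as in hypothesis selection \citep{DL}.

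\begin{algorithm}[h]
\caption{\Audit}\label{alg:audit}
\begin{small}
\begin{algorithmic}[1]
\STATE Use full votes with $\rho=\epsilon/8$, or, if $\beta<\alpha/2$, quick votes with $\rho=\eta/2$. Set $s=\lceil 2\rho^{-2}\ln(8M^2/\delta)\rceil$.
\STATE Let $\LLL$ be the set of MAGs whose signatures are returned by $\Shortlist([M],\lceil m/2\rceil)$.
\FOR{every entity $i$}
\STATE Let $Y=\Match(i,\LLL)$. For each $Z\in\LLL\setminus\{Y\}$, vote at $s$ independent uniform nodes of $\diff(Y,Z)$.
\STATE Entity $i$ \emph{supports} $Y$ if all these votes are $+1$.
\ENDFOR
\STATE Scan the supported MAGs from most to fewest supporters. Keep a MAG if it is at distance at least $\alpha n$ from all those kept before it.
\FOR{every entity $i$}
\STATE Start with the kept MAGs. While two of them, $Y$ and $Z$, remain, vote at $s$ independent uniform nodes of $\diff(Y,Z)$, and eliminate $Z$ if the sum is positive and $Y$ otherwise.
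\ENDFOR
\STATE Return each entity's surviving MAG. Entities with the same survivor form a cluster.
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{lemma}\label{lem:audit}
With probability at least $1-3\delta$, Algorithm~\ref{alg:audit} gives every entity the dominant MAG of its cluster, and each entity uses $O((K+n/m)\ln(M/\delta))$ interventions in addition to at most $9Ks$ votes.
\end{lemma}

Replacing $\delta$ by $\delta/3$ in Lemma~\ref{lem:audit} and combining it with Lemma~\ref{lem:sample} gives the result of this section.

\begin{theorem}\label{thm:ab-upper}
Suppose that the MAGs satisfy $(\alpha,\beta)$-clustering and that every cluster has at least $m$ entities and a dominant MAG. Then the clusters and their dominant MAGs can be recovered with $O((W+n/m)\ln(M/\delta))$ atomic interventions per entity, where
\[
W=\frac{\Delta\min\{K,1/\alpha\}}{(1-\beta/\alpha)^2}.
\]
If $\beta<\alpha/2$, the same holds with $W=K/(1-2\beta/\alpha)^2$. In particular, every entity receives a MAG within distance $\beta n$ of its own.
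\end{theorem}

\subsection{Lower Bound on the Number of Interventions}

The next theorem matches Theorem~\ref{thm:ab-upper} on both sides of $\beta=\alpha/2$. Its last hypothesis says that $(\Delta/\alpha)\ln(M/\delta)$ lies below the trivial bound $n$ by a constant factor. The proof is in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:ab-lower}
For every $\theta\in(0,1)$ there is a constant $A_\theta$ with the following property. Let $\beta=\theta\alpha$, $\alpha\le1/16$, $m\ge n$, $M\ge3m$ and $\alpha n\ge A_\theta\Delta\ln(M/\delta)$. On the instances of Theorem~\ref{thm:ab-upper}:
\begin{enumerate}
\item[(a)] Recovering the clusters requires $\Omega_\theta(\min\{K,\Delta/\alpha\}\ln(M/\delta))$ interventions per entity. So does giving every entity a MAG within distance $\beta n$ of its own.
\item[(b)] If $\theta>1/2$, recovering the clusters requires $\Omega_\theta(\Delta\min\{K,1/\alpha\}\ln(M/\delta))$ interventions per entity.
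\end{enumerate}
\end{theorem}

\section{Causal Discovery under $\alpha$-Clustering}\label{sec:a}

When $\beta=0$, a single disagreement proves that two entities lie in different clusters. This lets us remove the dependence on $M$ altogether. The lemmas of this section are proved in Appendix~\ref{app:a}.

We maintain a partition of a set $P$ of entities into \emph{groups}, starting from one group. To \emph{split a group on $u$}, all its members read $u$ and are regrouped by their answers. Members of a cluster are never separated. The \emph{excess} of the partition is the number of clusters that meet $P$ minus the number of groups. Equivalently, it is $\sum_G(\kappa_G-1)$, where $\kappa_G$ is the number of clusters that meet the group $G$. We have to reach excess zero with $P=[M]$.

\smallskip\noindent\textbf{Comparison Rounds.} There is an absolute constant $d_0$ such that, for every $N$, some multigraph on $N$ vertices has maximum degree at most $d_0$ and has at least $2|A|$ edges leaving every set $A$ of at most $N/2$ vertices. Indeed, for all large $N$, Theorem 1.3 of \citet{Alon21} gives a $4$-regular graph whose nontrivial eigenvalues are at most $3.5$. Its edge expansion is at least $(4-3.5)/2$, so it suffices to repeat each edge eight times. For small $N$, double the complete graph.

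In one \emph{round}, every group places such a multigraph on its members. Each edge independently draws a uniform node of $V$, and both its endpoints read that node. If the endpoints of some edge disagree, the group is split on the node of one such edge. A round costs at most $d_0+1$ interventions per entity.

\begin{lemma}\label{lem:round}
Let every cluster that meets $P$ have at least $\mu$ members in $P$. In a round, the groups behave independently, and a group $G$ stays unsplit with probability at most $e^{-(\kappa_G-1)\mu/r}$.
\end{lemma}

The bound does not involve the size of $G$, so a small cluster cannot hide inside a much larger one. It also gets stronger as the excess grows, which keeps the total waiting time short.

\begin{lemma}\label{lem:finish}
Let $P=[M]$, and suppose that the excess is at most $X$. After $X+s$ rounds it is zero with probability at least $1-ke^{-sm/(2r)}$.
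\end{lemma}

\noindent\textbf{Overview of Algorithm \Split.} Rounds alone recover the clusters with $O(k+\frac rm\ln\frac k\delta)$ interventions per entity. When $k$ is much larger than $r$, we first split on $O(r\ln(k/r))$ random nodes, after which a group typically meets at most $r$ clusters. This is the pattern of the classical bound for hitting sets, which samples first and repairs afterwards \citep{Alon90}.

Making the sample reliable by enlarging it would cost a further $r\ln(1/\delta)$ interventions. Instead, we run many trials on disjoint sets of entities. The splits of a trial form a decision tree, and its number of groups is a certified lower bound on the number of classes into which that tree divides $[M]$. We can therefore pick the best tree at no cost. To \emph{route} an entity through a tree, we let it read the nodes that the tree prescribes until it reaches a leaf or gives an answer for which there is no branch.

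\begin{algorithm}[h]
\caption{\Split}\label{alg:split}
\begin{small}
\begin{algorithmic}[1]
\STATE $B\leftarrow\lceil (r/m)\ln(4/\delta)\rceil$.
\WHILE{$B<n$}
\STATE Assign every entity independently and uniformly to one of $T=\lceil 32mr/B\rceil$ trials.
\STATE In each trial, start from one group, draw $B$ independent uniform nodes, split all groups on each of them, and then run $B$ rounds.
\STATE Take a trial with the most groups. Route all $M$ entities through its tree, and group them by their sequences of answers.\label{ln:route}
\STATE Run $3B$ rounds on $[M]$.\label{ln:finish}
\STATE Run $B$ more rounds. If none of them splits a group, return the groups.\label{ln:check}
\STATE $B\leftarrow 2B$.
\ENDWHILE
\STATE Let every entity read all of $V$, and return the classes of equal signatures.
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{lemma}\label{lem:trials}
If $B\ge400\,r\ln(1+k/r)$, then with probability at least $1-2e^{-4m}$ the excess after Line~\ref{ln:route} is at most $2B$.
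\end{lemma}

\begin{lemma}\label{lem:split}
If $m\ge\ln(1/\delta)$, then Algorithm~\ref{alg:split} recovers the clusters with $O\big(r\ln(1+\frac kr)+\frac rm\ln\frac k\delta\big)$ interventions per entity.
\end{lemma}

\subsection{From Clusters to Causal Graphs}

The last step is the one used by \citet{AK}. The members of each cluster divide $V$ among themselves and read at most $\lceil n/m\rceil$ nodes each. This reveals their common signature, and hence their MAG. Together with Lemma~\ref{lem:split}, it proves our main upper bound.

\begin{theorem}\label{thm:a-upper}
Suppose that the MAGs satisfy $\alpha$-clustering with $k$ clusters, each of at least $m\ge\ln(1/\delta)$ entities. Then, without knowing $k$, one can learn all the MAGs exactly with
\[
O\Big(\min\Big\{n,\ r\ln\Big(1+\frac kr\Big)+\frac rm\ln\frac k\delta+\frac nm\Big\}\Big)
\]
atomic interventions per entity.
\end{theorem}

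If $m\ge n\ln(1/\delta)$, the last two terms add up to at most $2+\ln k$, while $\ln(1+k)\le r\ln(1+k/r)\le k$. This gives the following.

\begin{corollary}
If every cluster has at least $n\ln(1/\delta)$ entities, then $O(r\ln(1+k/r))$ interventions per entity suffice. This number is $O(k)$ for all $M$, $\delta$, $\alpha$ and $\Delta$.
\end{corollary}

\subsection{Lower Bound on the Number of Interventions}

\noindent\textbf{Outline of the Lower Bound.} Our hard MAGs are disjoint unions of confounded cliques. In each clique, at most one node is a direct cause of the others. Such a node changes the edges at every node of its clique, but only an intervention on that very node reveals it. This accounts for the factor $\Delta$ in $r$.

The three terms of \eqref{eq:Q} come from three separate obstacles. Even if the $k$ MAGs are known, each entity has to find out which one it holds. Clusters of size $m$ have to be detected inside a larger population. And a cluster of size $m$, once found, has to orient all its edges. The details are in Appendix~\ref{app:lb}.

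\begin{theorem}\label{thm:a-lower}
Let $\alpha\le1/16$, $n\ge16$, $\Delta\ge1$, $k\ge2$, $m\ge\ln(1/\delta)$ and $M\ge2km$. Consider the instances that satisfy $\alpha$-clustering with at most $k$ clusters, each of at least $m$ entities. Every adaptive randomized algorithm that learns the MAGs on these instances needs $\Omega(Q)$ interventions per entity, with $Q$ as in \eqref{eq:Q} and an absolute implied constant.
\end{theorem}

\section{Conclusion}

We have determined the cost of exact collaborative causal discovery up to a constant factor, and the cost of recovering $(\alpha,\beta)$-clusters up to a factor that depends only on $\beta/\alpha$. Some ranges remain open. Our lower bounds assume $\alpha\le1/16$. Some restriction is needed, since at $\alpha=1$ a single set $N_i(u)$ identifies the cluster. We do not know whether \eqref{eq:Q} remains correct for $\delta<e^{-m}$, or how the cost behaves as $\beta/\alpha$ approaches $0$, $1/2$ or $1$. Finally, for $\beta>\alpha/2$ and small $K$, it may be cheaper to approximate every MAG within distance $\beta n$ than to recover the clusters.

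\appendix
\begin{center}{\Large\sf Appendix}\end{center}

\section{Helper Routines}\label{app:helper}

\begin{proof}[Proof of Lemma~\ref{lem:sig}]
The first statement is Claims B.1 and B.2 of \citet{AK}. Once the edges into $u$ are deleted, every collider-free path from $u$ is directed away from $u$. So $u$ and $v$ are dependent under the intervention exactly when $u$ is an ancestor of $v$. For $v\in\Gamma_i(u)$ this decides whether $v\in\mathrm{ch}_i(u)$.

The edge between $u$ and a neighbor $v$ is $u\to v$ if $v\in\mathrm{ch}_i(u)$, is $v\to u$ if $u\in\mathrm{ch}_i(v)$, and is bidirected otherwise. This gives the second statement.

Let $D=\{v:x_i(v)\ne x_j(v)\}$. By the second statement, every node of $\diff(\MMM_i,\MMM_j)$ lies in $D$ or has a neighbor in $D$ in the graph $\MMM_i$. Hence $\alpha n\le(\Delta+1)|D|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
We grow a list of prefixes, in the manner of \citet{GL}. Call a signature \emph{popular} if at least $\mu$ members of $P$ hold it. Partition $V$ into possibly empty sets $V_1,\dots,V_\mu$ of size at most $\lceil n/\mu\rceil$. Put $\ell=8\ln(3M^2/\delta)$ and $p=\min\{1,\ell/\mu\}$. Let $\LLL_0$ contain only the empty vector.

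In step $j=1,\dots,\mu$, each member of $P$ volunteers independently with probability $p$. A volunteer $i$ runs $\Match(i,\LLL_{j-1})$, reads $V_j$, and proposes the concatenation of the two results. The list $\LLL_j$ consists of the vectors proposed at least $p\mu/2$ times. We return $\LLL_\mu$, or the empty list if some $\LLL_j$ is empty.

Consider three events: every step has at most $2p|P|$ volunteers; every step has at least $p\mu/2$ volunteers holding each popular signature; and no entity volunteers more than $2\ell$ times. They hold surely if $p=1$. Otherwise they amount to at most $3M^2$ conditions, each of which fails with probability at most $e^{-\ell/8}$ by the Chernoff bounds. So all of them hold with probability at least $1-\delta$.

In that case every list has at most $4|P|/\mu$ elements. By induction, $\LLL_j$ contains the restriction of each popular signature to $V_1\cup\dots\cup V_j$, because all its holders who volunteer propose that restriction. Each entity uses at most $2\ell\,(4|P|/\mu+\lceil n/\mu\rceil)$ interventions.
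\end{proof}

\section{Discovery under $(\alpha,\beta)$-Clustering}\label{app:ab}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Draw $s=\lceil 8\ln(2M^2/\delta)/(\alpha\epsilon^2)\rceil$ independent uniform nodes. Every entity finds $N_i(u)$ at each of them, using at most $(\Delta+1)s$ interventions. Declare two entities to be in the same cluster if they disagree at fewer than $(\alpha+\beta)s/2$ of the samples. This threshold equals both $(1-\epsilon/2)\alpha s$ and $\beta s+\epsilon\alpha s/2$.

For a pair from different clusters, the number of disagreements is binomial with mean at least $\alpha s$. The Chernoff bound gives error probability at most $e^{-\epsilon^2\alpha s/8}$. For a pair from one cluster the mean is at most $\beta s$, and Bernstein's inequality gives error probability at most
\[
\exp\Big(-\frac{(\epsilon\alpha s/2)^2}{2(\beta s+\epsilon\alpha s/6)}\Big)\le e^{-\epsilon^2\alpha s/8}.
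\]
So the clusters are correct with probability at least $1-\delta/2$.

In each cluster $C$, run $\Shortlist(C,\lceil|C|/2\rceil)$ with failure probability $\delta/(2M)$. This costs $O((1+n/m)\ln(M/\delta))$ interventions per entity and returns at most $8$ vectors, one of which is the dominant signature. Every member of $C$ runs \Match\ on the list. The dominant signature is the result obtained by more than half of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
Let $Y_a$ be the dominant MAG of $C_a$. It has at least $\lceil m/2\rceil$ holders. By Lemma~\ref{lem:list}, with probability at least $1-\delta$ the call to \Shortlist\ stays within its cost bound, $|\LLL|\le 8K$, and $\LLL$ contains every $Y_a$. Assume this.

If more than a $\rho$ fraction of $\diff(Y,Z)$ would give a vote other than $+1$, then $s$ samples miss all such nodes with probability at most $e^{-\rho s}\le\delta/(8M^2)$. There are at most $8M^2$ pairs $(i,Z)$. So, except with probability $\delta$, the following holds, and we assume it too.
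\begin{itemize}
\item[$(*)$] If $i$ supports $Y$ and $Z\in\LLL\setminus\{Y\}$, then $i$ would vote $+1$ at all but at most a $\rho$ fraction of $\diff(Y,Z)$.
\end{itemize}

\noindent\emph{Step 1: a supported MAG is near the supporter's dominant MAG.} Let $i\in C_a$ support $Y\neq Y_a$. By \eqref{eq:vote}, every node of $\diff(Y,Y_a)$ at which $i$ votes $+1$ lies in $\diff(\MMM_i,Y_a)$, a set of size at most $\beta n$. By $(*)$,
\begin{equation}\label{eq:near}
d(Y,Y_a)\le\frac{\beta n}{1-\rho}<\begin{cases}\alpha n&\text{for full votes,}\\ \alpha n/2&\text{for quick votes.}\end{cases}
\end{equation}
Here we used $\beta=(1-\epsilon)\alpha=(1-\eta)\alpha/2$. The same inequality is trivial when $Y=Y_a$.

\smallskip\noindent\emph{Step 2: all supporters of a MAG lie in one cluster.} Suppose that $Y$ has supporters in $C_a$ and in $C_b$, with $a\ne b$. For quick votes, \eqref{eq:near} gives $d(Y_a,Y_b)<\alpha n$, a contradiction.

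For full votes, put $D_a=\diff(Y,Y_a)$ and $D_b=\diff(Y,Y_b)$. By symmetry assume $|D_b|\le|D_a|$, and take a supporter $i\in C_a$. Let $F$ be the set of $u\in D_a\cup D_b$ with $N_i(u)\neq N_Y(u)$. By $(*)$ and \eqref{eq:near}, $|F|\le2\rho\alpha n$. Now compute $d(\MMM_i,Y_b)-d(\MMM_i,Y_a)$ node by node. Outside $D_a\cup D_b$ the graphs $Y_a$ and $Y_b$ agree, so the contribution is zero. A node $u\in(D_a\cup D_b)\setminus F$ contributes $\mathbf 1\{u\in D_b\}-\mathbf 1\{u\in D_a\}$. A node of $F$ contributes at most this quantity plus $2$. Hence
\[
d(\MMM_i,Y_b)-d(\MMM_i,Y_a)\le|D_b|-|D_a|+2|F|\le 4\rho\alpha n=(\alpha-\beta)n/2.
\]
The clustering property makes the left side at least $(\alpha-\beta)n$, a contradiction.

\smallskip\noindent\emph{Step 3: exactly the dominant MAGs are kept.} Every holder of $Y_a$ supports it, so $Y_a$ has more than $|C_a|/2$ supporters. Any other supported MAG $Y$ draws its supporters from the minority of a single cluster $C_a$. It is therefore scanned after $Y_a$, and $d(Y,Y_a)<\alpha n$ by \eqref{eq:near}. The dominant MAGs are at distance at least $\alpha n$ from each other. By induction along the scan, all of them are kept and everything else is rejected.

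\smallskip\noindent\emph{Step 4: the tournament.} Let $i\in C_a$, $b\ne a$ and $D=\diff(Y_a,Y_b)$. Negating the votes if necessary, let $+1$ stand for $Y_a$. Quick votes equal $-1$ at no more than $\beta n\le(\beta/\alpha)|D|$ nodes, so their mean is at least $\eta\ge\rho$. The full votes over $D$ sum to
\[
d(\MMM_i,Y_b)-d(\MMM_i,Y_a)\ge\max\{(\alpha-\beta)n,\ |D|-2\beta n\},
\]
where the second bound is the triangle inequality. Use the first bound if $|D|\le(\alpha+\beta)n$ and the second otherwise. In both cases the mean is at least $(\alpha-\beta)/(\alpha+\beta)\ge\epsilon/2\ge\rho$.

By Hoeffding's inequality, $Y_a$ loses a given match with probability at most $e^{-\rho^2s/2}\le\delta/M^2$. There are fewer than $M^2$ matches, so all entities end with the right MAG except with probability $\delta$. Each entity spends fewer than $8K$ interventions on \Match\ and casts at most $(8K+k)s\le9Ks$ votes.
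\end{proof}

\section{Discovery under $\alpha$-Clustering}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The clusters divide $G$ into $\kappa_G$ parts. Every part except possibly the largest has size between $\mu$ and $|G|/2$, so at least $2\mu$ edges leave it. An edge leaves at most two parts. Hence at least $(\kappa_G-1)\mu$ edges join different clusters. By Lemma~\ref{lem:sig}, each of them finds a disagreement with probability at least $1/r$, independently of all other edges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finish}]
Put $a=m/r$. Call a round a \emph{stall} if it starts with positive excess and splits no group. Let $X_j$ be the excess after $j$ rounds and $F_j$ the number of stalls among them. We claim that $\Phi_j=(X_j+1)e^{aF_j/2}$ is a supermartingale.

If $X_j=0$, then $\Phi_{j+1}=\Phi_j$. If $X_j=x\ge1$, then by Lemma~\ref{lem:round} the next round stalls with some probability $p\le e^{-ax}$, and otherwise the excess drops by at least one. So $\Phi_j$ is multiplied in expectation by at most
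\[
pe^{a/2}+(1-p)\frac{x}{x+1}=1+\frac{p(x+1)(e^{a/2}-1)-(1-p)}{x+1}.
\]
Bernoulli's inequality gives $(x+1)(e^{a/2}-1)\le 2x(e^{a/2}-1)\le e^{ax}-1$, and $p(e^{ax}-1)\le1-p$. This proves the claim.

We have $\Phi_0\le k$. If the excess is still positive after $X+s$ rounds, then at least $s$ of them were stalls, so $\Phi_{X+s}\ge e^{as/2}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trials}]
Put $\Lambda=\ln(1+k/r)$ and $\lambda=B/r\ge400\Lambda$, so that $T=\lceil32m/\lambda\rceil$. There is nothing to prove if $k\le 2B$. This covers the case $k\le r$, in which $r\Lambda\ge k\ln2$. So assume $k>2B$ and $k>r$. Then $e^\Lambda\ge\max\{2,k/r\}$ and $B\ge r$.

\smallskip\noindent\emph{Most trials see most clusters.} Call a trial \emph{full} if it contains members of at least $k-B$ clusters. We show that, except with probability $e^{-4m}$, at least half of the trials are full. This is clear if $T=1$. If $T\ge2$, then $T\le64m/\lambda$, so $m/T\ge6\Lambda$.

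Call a pair (cluster, trial) \emph{empty} if the trial has no member of the cluster. A cluster avoids $j$ specified trials with probability at most $(1-j/T)^m\le e^{-jm/T}$, and different clusters are independent. So $z$ specified pairs are all empty with probability at most $e^{-zm/T}$. If more than half of the trials are not full, then at least $z=\lceil BT/2\rceil$ pairs are empty. This has probability at most
\[
\binom{kT}{z}e^{-zm/T}\le\Big(\frac{2ek}{B}\,e^{-6\Lambda}\Big)^z\le\big(2e\cdot e^{-5\Lambda}\big)^z\le e^{-z}\le e^{-4m}.
\]
The last two steps use $2e/32<1/e$ and $z\ge\lambda T/2\ge16m$.

\smallskip\noindent\emph{A trial usually ends with small excess.} Fix the assignment of entities to trials, and consider a full trial. By Lemma~\ref{lem:sig}, two given clusters agree on all $B$ sampled nodes with probability at most $e^{-\lambda}$. A group that meets $\kappa>r$ clusters accounts for $\kappa(\kappa-1)>r^2/2$ ordered pairs that agree in this way. By Markov's inequality, except with probability $2(k/r)^2e^{-\lambda}\le e^{3\Lambda-\lambda}$, every group meets at most $r$ clusters after the sample.

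Suppose this is so. By Lemma~\ref{lem:round} with $\mu=1$, in each later round a group $G$ splits with probability at least $1-e^{-(\kappa_G-1)/r}\ge(\kappa_G-1)/(2r)$. Summing over the groups, each round multiplies the expected excess by at most $1-1/(2r)$. After $B$ rounds the expected excess is at most $ke^{-\lambda/2}$, so the excess exceeds $B$ with probability at most $e^{\Lambda-\lambda/2}$. In total, a full trial ends with fewer than $k-2B$ groups with probability at most
\[
e^{3\Lambda-\lambda}+e^{\Lambda-\lambda/2}\le e^{-\lambda/4}.
\]

\noindent\emph{The selected trial is good.} Given the assignment, the trials are independent. If at least $T/2$ of them are full, then all of these end with fewer than $k-2B$ groups with probability at most $e^{-\lambda T/8}\le e^{-4m}$. Otherwise the selected trial has at least $k-2B$ groups. Members of its different groups give different sequences of answers in its tree. So Line~\ref{ln:route} creates at least $k-2B$ groups.
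\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The tree of a trial has depth at most $2B$, so an iteration costs $O(B)$ interventions per entity. Let $B_j=2^jB_0$ be the successive values of $B$.

Line~\ref{ln:check} returns a wrong partition only if $B$ consecutive rounds split nothing although the excess is positive. By Lemma~\ref{lem:round}, the probability that this ever happens is at most
\[
\sum_{j\ge0}e^{-B_jm/r}\le\sum_{j\ge0}(\delta/4)^{2^j}\le\delta/3.
\]

Put $B^*=400\,r\ln(1+k/r)+(2r/m)\ln(3k/\delta)$. Since $B_0\le B^*$, the first $B_j$ that is at least $B^*$ is at most $2B^*$. If $B_j\ge n$, the cost is at most $n\le 2B^*$. Otherwise, suppose that the iteration with $B=B_j$ is reached. By Lemma~\ref{lem:trials}, the excess after Line~\ref{ln:route} is at most $2B$, except with probability $2e^{-4m}\le2\delta^4\le\delta/3$. By Lemma~\ref{lem:finish}, it is then zero after Line~\ref{ln:finish}, except with probability $ke^{-Bm/(2r)}\le\delta/3$, and the algorithm stops. The costs of the iterations form a geometric series with sum $O(B^*)$.
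\end{proof}

\section{Lower Bounds on the Number of Interventions}\label{app:lb}

We stop an algorithm as soon as it tries to exceed $q$ interventions on some entity. This does not lower its success probability as defined in Section~\ref{sec:model}, so we may assume that it never exceeds $q$.

\subsection{The Hard MAGs}

Fix an integer $2\le t\le\Delta+1$. Form $\lfloor n/t\rfloor$ disjoint \emph{blocks} of $t$ nodes, and leave the remaining nodes isolated. A \emph{source set} $R$ consists of at most one node from each block. In the DAG $\DDD_R$, every two nodes of a block have a latent parent of their own, and every $v\in R$ has an edge to each other node of its block. Let $\MMM_R$ be its MAG.

\begin{claim}\label{cl:blocks}
The MAG $\MMM_R$ has degree at most $\Delta$, and $d(\MMM_R,\MMM_{R'})$ is $t$ times the number of blocks on which $R$ and $R'$ differ. The answers to observational CI tests do not depend on $R$. The answers under an intervention on $u$ depend on $R$ only through whether $u\in R$.
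\end{claim}
\begin{proof}
Two nodes with a common latent parent, or with an edge between them, are d-connected given any set of other observed nodes. Nodes in different components are always d-separated. This fixes the observational answers and shows that $\MMM_R$ is a disjoint union of cliques on the blocks. The edges at a source point away from it, and all other edges are bidirected. Hence $N_{\MMM_R}(u)$ and the intersection of $R$ with the block of $u$ determine each other, which gives the distance formula.

An intervention on $u\notin R$ isolates $u$. After an intervention on $u\in R$, the node $u$ still has an edge to every other node of its block. In both cases, any two nodes other than $u$ in a common block keep their latent parent. These facts fix the answer to every test.
\end{proof}

So an intervention on an entity with source set $R$ is just a \emph{query} ``is $u\in R$?''. For a parameter $w$, we form $\lfloor n/(wt)\rfloor$ disjoint \emph{zones} of $w$ blocks each. The $j$th nodes of the blocks of a zone form a \emph{column}, so a zone consists of $t$ disjoint columns of size $w$. Two subsets $R,R'$ of one column differ on $|R\triangle R'|$ blocks. Subsets $R,R'$ of different columns differ on at least $|R|$ blocks.

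We also need a direct product lemma of the kind proved by \citet{NRS} and \citet{Sha}. We give a short martingale proof, in the style of \citet{Dru}.

\begin{lemma}\label{lem:product}
Let $\tau$ disjoint \emph{teams} of entities receive random source sets, independently across teams, and let all other source sets be fixed. Each team comes with a question whose correct answers are determined by its source sets. Suppose that every deterministic algorithm that queries only one team, at most $q$ times per entity, answers that team's question wrongly with probability at least $p$. Then an algorithm with at most $q$ queries per entity answers all $\tau$ questions correctly with probability at most $e^{-p\tau}$.
\end{lemma}
\begin{proof}
Fix the coins of the algorithm. A transcript is an intersection of events that each concern a single team, so the teams remain independent given the transcript. Let $v_j$ be the largest conditional probability of answering question $j$ correctly that can be attained by further queries to team $j$ within the remaining budgets. A query to team $j$ leaves $v_l$ unchanged for $l\neq j$. It does not increase $v_j$ in expectation, because making that query is one of the options in the definition of $v_j$. So $\prod_jv_j$ is a supermartingale. It starts at no more than $(1-p)^\tau$, and at termination it is at least the conditional probability that all the answers are correct.
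\end{proof}

\subsection{Proof of Theorem~\ref{thm:a-lower}}

Take $t=\min\{\Delta+1,\lceil\alpha n\rceil+1\}$ and $w=4h$. If $t<\Delta+1$, then $h=1$. In either case $\alpha n\le ht\le2\alpha n+2$. Hence $wt\le 8\alpha n+8\le n$, and the number of columns, $s_0=t\lfloor n/(4ht)\rfloor$, satisfies $r/8\le s_0\le r/4$. Put $\ell_0=\lceil h/2\rceil$, so that $s_0\ell_0\ge n/16$.

There is a binary linear code of length $4h$, dimension $\ell_0$ and distance at least $h$. This is the Gilbert--Varshamov argument. A Hamming ball of radius $h-1$ has at most $2^{4hH(1/4)}\le2^{3.25h}$ points, where $H$ is the binary entropy. So as long as the dimension is below $h/2$, some vector is at distance at least $h$ from the code and can be added to its basis.

For $1\le s\le s_0$ and $1\le\ell\le\ell_0$, choose $s$ columns and place a copy of an $\ell$-dimensional subcode on each. Let $\FFF(s,\ell)$ be the family of the $s(2^\ell-1)$ supports of the nonzero codewords. Any two sets in $\FFF(s,\ell)\cup\{\emptyset\}$ differ on at least $h$ blocks. By Claim~\ref{cl:blocks}, every assignment of these sets to entities satisfies $\alpha$-clustering. As in the standard linear-algebraic example for set cover \citep{Vaz}, the family is hard to hit.

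\begin{claim}\label{cl:miss}
Let $S\subseteq V$ with $|S|\le q$. If $q<s\ell$, some member of $\FFF(s,\ell)$ is disjoint from $S$. If $q\le s\ell/2$, at least an $8^{-q/s}$ fraction of the members are.
\end{claim}
\begin{proof}
Put $\xi=q/s$. If $S$ has $j$ nodes in a column, then at least $2^{\ell-j}$ codewords on that column, counting zero, vanish at these nodes. By convexity, the fraction of members that are disjoint from $S$ is at least
\[
\frac{2^{\ell-\xi}-1}{2^\ell-1}=2^{-\xi}\cdot\frac{1-2^{-(\ell-\xi)}}{1-2^{-\ell}}\ge2^{-\xi}(1-\xi/\ell).
\]
The inequality uses the concavity of $y\mapsto1-2^{-y}$. The right side is positive for $\xi<\ell$. For $\xi\le\ell/2$ we have $1-\xi/\ell\ge4^{-\xi/\ell}\ge4^{-\xi}$.
\end{proof}

Let an algorithm learn the MAGs, and hence the clusters, with $q$ interventions per entity. It suffices to show, for each of the three terms in \eqref{eq:Q}, that $q$ is at least a constant times the minimum of that term and $n$.

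\smallskip\noindent\textbf{The term $r\ln(1+k/r)$.} If $k-1\le s_0$, take $s=k-1$ and $\ell=1$. Then $s\ell\ge k/2\ge\frac r2\ln(1+k/r)$. Otherwise take $s=s_0$ and $\ell=\min\{\ell_0,\lfloor\log_2(1+(k-1)/s_0)\rfloor\}$. Since $(k-1)/s_0\ge k/r$, this gives $s\ell\ge\frac1{16}\min\{n,r\ln(1+k/r)\}$. In both cases $\FFF=\FFF(s,\ell)$ has at most $k-1$ members. We show that $q\ge s\ell$.

Set aside $k$ entities as one-member teams. Give fixed source sets to the other $M-k\ge km$ entities, using each set of $\FFF\cup\{\emptyset\}$ at least $m$ times. Each team receives $\emptyset$ with probability $1/2$, and otherwise a uniform member of $\FFF$. Its question is which cluster it belongs to.

Suppose that $q<s\ell$, and take a deterministic algorithm for one team. By Claim~\ref{cl:miss}, some $R\in\FFF$ avoids all the queries that the algorithm makes on $\emptyset$. The algorithm gives the same answer on $R$ and on $\emptyset$, so it errs with probability at least $1/(2k)$. By Lemma~\ref{lem:product}, the overall success probability is at most $e^{-1/2}<2/3$, a contradiction.

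\smallskip\noindent\textbf{The term $(r/m)\ln(k/\delta)$.} Suppose, for a contradiction, that
\[
q\le\frac{s_0\ell_0}2\qquad\text{and}\qquad q\le\frac{s_0}{60m}\ln\frac k\delta.
\]
Put $p=8^{-q/s_0}$. Since $m\ge\ln(1/\delta)$ and $k\ge2$, we have $1/p\le(ek)^{1/6}\le\sqrt k$.

Form $\tau=\lfloor\sqrt k\rfloor\le k-1$ teams of $N=m\lfloor2k/\tau\rfloor$ entities each, which is possible because $M\ge2km$. We have $N/m-1\ge\sqrt k$. This is immediate for $k\le3$, and for $k\ge4$ it follows from $2\sqrt k-2\ge\sqrt k$. Thus $m/(N-m)\le p$.

Independently in each team, with probability $1/2$ we \emph{plant} a cluster: we choose a uniform $R\in\FFF(s_0,\ell_0)$ and, independently, a uniform set of $m$ members, and give $R$ to these members. All other entities receive $\emptyset$. There are always at most $k$ clusters, each of size at least $m$. The question for a team is whether it has a planted cluster. The true partition into clusters answers all these questions.

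Take a deterministic algorithm for one team, and let $S_i$ be the set of nodes that it queries on member $i$ when nothing is planted. Let $A$ be the number of members with $S_i\cap R=\emptyset$. By Claim~\ref{cl:miss}, $\E A\ge Np$. If all the planted members are among these $A$, the transcript is the same as with nothing planted. Given that a cluster is planted, this has probability
\[
\E\,\frac{\binom Am}{\binom Nm}\ \ge\ \E\Big(\frac{\max\{A-m,0\}}{N-m}\Big)^m\ \ge\ \Big(p-\frac{(1-p)m}{N-m}\Big)^m\ \ge\ p^{2m},
\]
where the second step is Jensen's inequality. So the algorithm errs with probability at least $p^{2m}/2$.

Lemma~\ref{lem:product} gives $e^{-\tau p^{2m}/2}\ge1-\delta\ge e^{-5\delta/4}$. Hence $p^{-2m}\ge y$, where $y=2\tau/(5\delta)\ge6/5$. Since $k\le3\tau^2$ and $\delta\le1/3$, we have $k/\delta\le\frac{25}4y^2\le y^{13}$. But then
\[
p^{-2m}=64^{qm/s_0}\le(k/\delta)^{(\ln64)/60}<(k/\delta)^{1/13}\le y,
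\]
a contradiction. So $q\ge\min\{n/32,\ \frac{r}{480m}\ln(k/\delta)\}$.

\smallskip\noindent\textbf{The term $n/m$.} Now use blocks of size $t=2$. Give $\emptyset$ to $M-m$ entities. The other $m$ share a source set that has an independent uniform node in every block. The two MAGs are at distance $2\lfloor n/2\rfloor\ge\alpha n$. If $qm<\lfloor n/2\rfloor$, then some block is never queried in the small cluster. Its source is uniform given the transcript, so the algorithm errs with probability at least $1/2$. Hence $q\ge\lfloor n/2\rfloor/m$. \qed

\subsection{Proof of Theorem~\ref{thm:ab-lower}}

Take $t=\Delta+1$. By choosing $A_\theta$ large, we may assume that $\beta n/t$ exceeds $\ln(M/\delta)$ by any desired factor depending on $\theta$, and that $M\ge n\ge2^{16}$.

\smallskip\noindent\textbf{The Common Argument.} For each part we construct disjoint nonempty sets $U_1,\dots,U_\kappa\subseteq V$ with $2\le\kappa\le K-1$. For each $a\in[\kappa]$ we choose a source set $R_a\subseteq U_a$ and a distribution $\nu_a$ on source sets contained in $U_a$. We say that $R_a$ and the sets in the support of $\nu_a$ have \emph{type} $a$. For suitable $j_0$ and $\lambda$, the construction has two properties.
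\begin{enumerate}
\item[(i)] MAGs of one type are within distance $\beta n$. MAGs of different types are at distance at least $\alpha n$.
\item[(ii)] If $S\subseteq U_a$ and $|S|\le j_0$, then $R\sim\nu_a$ is disjoint from $S$ with probability at least $e^{-\lambda|S|}$.
\end{enumerate}
We claim that an algorithm that recovers the clusters must then have
\begin{equation}\label{eq:common}
q\ge\frac\kappa4\min\Big\{j_0,\ \frac{\ln(M/\delta)}{4\lambda}\Big\}.
\end{equation}
If different types are at distance more than $2\beta n$, the same bound holds for an algorithm that approximates every MAG within distance $\beta n$.

Put $f=\lfloor M/(\kappa+1)\rfloor\ge m$. Since $\kappa\le n\le f$, we have $M<(f+1)^2$, so $f-1\ge\sqrt M/2$. Set aside $f-1$ entities as one-member teams. Each draws $a\in[\kappa]$ uniformly and then draws its source set from $\nu_a$. The remaining entities receive the sets $R_a$, each at least $f$ times. The instance is always admissible, with dominant MAGs $\MMM_{R_a}$. The question for a team is to name its cluster or, in the approximate version, a MAG within distance $\beta n$ of its own. In both versions, a fixed answer can be correct for at most one type.

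Assume $4q/\kappa\le j_0$, since otherwise \eqref{eq:common} holds. Take a deterministic algorithm for one team, and let $S$ be the set that it queries when all answers are negative. More than $3\kappa/4$ types satisfy $|S\cap U_a|\le4q/\kappa$. The output on this path is wrong for all but at most one of them, hence for at least $\kappa/4$ of them. By (ii), the algorithm errs with probability at least $\frac14e^{-4\lambda q/\kappa}$. Lemma~\ref{lem:product} and the inequality $1-\delta\ge e^{-2\delta}$ now give
\[
e^{4\lambda q/\kappa}\ge\frac{f-1}{8\delta}\ge\frac{\sqrt M}{16\delta}\ge(M/\delta)^{1/4}.
\]
This proves \eqref{eq:common}.

Both constructions use the following fact. A uniform $g$-element subset of a $w$-element set contains $j\le g/2$ prescribed elements with probability $\prod_{i=0}^{j-1}\frac{g-i}{w-i}\ge(g/(2w))^j$.

\smallskip\noindent\textbf{Part (a).} Let $w=\lceil3\alpha n/t\rceil\le4\alpha n/t$ and $g=\lfloor\beta n/(2t)\rfloor\ge\beta n/(4t)$. There are at least $t\lfloor1/(4\alpha)\rfloor\ge t/(8\alpha)$ columns. Let $\kappa$ be the smaller of their number and $\lfloor K\rfloor-1$, so that $\kappa=\Omega(\min\{K,\Delta/\alpha\})$. Let $U_a=R_a$ be the $a$th column, and let $\nu_a$ delete a uniform set of $g$ nodes from it.

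Sets of one type differ on at most $2g$ blocks, and $2gt\le\beta n$. Sets of different types differ on at least $w-g$ blocks, and $(w-g)t>2\alpha n>2\beta n$. So (i) holds, with the stronger separation. Since $g/w\ge\theta/16$, property (ii) holds with $j_0=g/2\ge\ln(M/\delta)$ and $\lambda=\ln(32/\theta)$. Now \eqref{eq:common} proves (a).

\smallskip\noindent\textbf{Part (b).} Put $\sigma=(2\theta-1)/4\in(0,1/4)$. Let $w=\lfloor\beta n/t\rfloor\ge(1-\sigma)\beta n/t$ and $g=\lfloor\sigma w\rfloor\ge\sigma w/2$. There are at least $\lfloor1/\alpha\rfloor$ zones. Let $\kappa$ be the smaller of their number and $\lfloor K\rfloor-1$, so that $\kappa=\Omega(\min\{K,1/\alpha\})$. Let $U_a$ be the node set of the $a$th zone and $R_a$ its first column. Under $\nu_a$, a uniform set of $g$ blocks of the zone has no source, and each other block of the zone has an independent uniform source.

MAGs of one type are within distance $wt\le\beta n$. MAGs of different types are at distance at least
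\[
2(w-g)t\ge2(1-\sigma)^2\beta n\ge(1+4\sigma)(1-2\sigma)\alpha n\ge\alpha n.
\]
So (i) holds. For (ii), let $S\subseteq U_a$ with $|S|\le j_0=gt/4$. Call a block \emph{heavy} if it contains more than $t/2$ nodes of $S$. There are at most $2|S|/t\le g/2$ heavy blocks, so with probability at least $(\sigma/4)^{2|S|/t}$ none of them has a source. Condition on any such choice of the sourceless blocks. Each remaining block contains some number $j\le t/2$ of nodes of $S$, and its source avoids them independently with probability $1-j/t\ge4^{-j/t}$. Hence (ii) holds with $\lambda=(2\ln(4/\sigma)+\ln4)/t$. Since $j_0\ge t\ln(M/\delta)$, inequality \eqref{eq:common} gives $q=\Omega_\theta(\kappa t\ln(M/\delta))$, which is (b). \qed

\end{document}
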